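# A norm-convergent merit function method for monotone complementarity problems, and the necessity of weak compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a nonempty closed convex set, for instance a cone, in a real Banach space $X$. When the bounded subsets of $C$ are relatively weakly compact, we construct one continuously Fréchet differentiable merit function for all variational inequalities over $C$. For every locally Lipschitz monotone mapping, derivative-free Armijo descent on this function converges in norm to a solution if there is one, and tends to infinity otherwise. The starting point may be any point of $C$, and for reflexive $X$ there is also an unconstrained version. Conversely, suppose that the compactness condition fails. Then for every deterministic or randomized method based on local queries there is a solvable problem, given by the gradient of a smooth convex function, on which the method almost surely does not converge to a solution, even weakly. In particular, the second-order cone over a Banach space $E$ admits a convergent method of this kind if and only if $E$ is reflexive.

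**Key words:** Banach space, complementarity, second-order cone, merit functions, descent method, reflexivity.

## 1 Introduction

Let $X$ be a real Banach space with dual $X^*$, and let $C\subseteq X$ be nonempty, closed and convex. Given a mapping $T$ with values in $X^*$, the variational inequality $\mathrm{VI}(C,T)$ asks for a point $x$ such that

$$x\in C\quad\text{and}\quad \langle T(x),u-x\rangle\ge 0\quad\forall u\in C. \tag{1}$$

If $C$ is a cone $K$, this is the complementarity problem $x\in K$, $T(x)\in K^*$, $\langle T(x),x\rangle=0$. Our guiding example is the second-order cone over a Banach space $E$,

$$\mathbb K_E:=\{(\lambda,v)\in\mathbb R\times E\mid \lambda\ge\|v\|\}.$$

Let $\mathcal D$ be either $C$ or $X$. By a *merit function for $C$ on $\mathcal D$* we mean a continuously F(réchet)-differentiable function $\Psi:X\times X^*\to\mathbb R_+$ whose partial derivative $D_2\Psi$ takes values in $X\subseteq X^{**}$, and which satisfies, for $x\in\mathcal D$,

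$$\Psi(x,y)=0\iff x\in C\ \text{ and }\ \langle y,u-x\rangle\ge0\quad\forall u\in C. \tag{2}$$

The solutions of (1) are then the zeros in $\mathcal D$ of $f(x):=\Psi(x,T(x))$. Put

$$d(x):=-D_2\Psi(x,T(x)),\qquad \Delta(x):=\langle D_1\Psi(x,T(x)),D_2\Psi(x,T(x))\rangle .$$

The associated derivative-free descent method, of the type studied in [9], is

$$x_{k+1}=x_k+\alpha_k d(x_k), \tag{3}$$

where $\alpha_k$ is the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ for which, at $x=x_k$,

$$f(x+\alpha d(x))\le f(x)-\tfrac12\alpha\Delta(x). \tag{4}$$

Chiang, Pan and Chen [6] brought the Kanzow–Kleinmichel merit function [11] to the second-order cone of a Hilbert space. They proved that it is smooth and that, for smooth monotone $T$, the vector $d(x)$ is a descent direction at every point that is not a solution. They suggested basing an algorithm on this fact, but did not analyze one. This leaves two questions. Can descent on a merit function solve every solvable monotone problem, and for which spaces and cones is this possible?

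Even in $\mathbb R^n$, the usual convergence proofs rest on bounded level sets or error bounds, obtained from extra hypotheses such as strong monotonicity or strict feasibility [5, 9, 16]. Conditions of this sort for the Hilbert second-order cone are given in [17]. For merely monotone problems, the methods of [14, 21, 25] change the merit function during the run. Norm convergence can also be obtained from Tikhonov regularization [3] or hybrid proximal methods [19, 20], which solve an auxiliary problem involving $T$ at each step. The explicit methods of [2, 10] use uniformity assumptions on the space and on $T$.

In this paper we answer both questions. Call $C$ *boundedly weakly compact* if its intersection with every closed ball is weakly compact. Section 2 shows that the method suggested in [6] can fail for a linear problem in dimension three. In Section 3 we construct a different merit function for every boundedly weakly compact $C$. Here $\mathcal D=C$, and we may take $\mathcal D=X$ when $X$ is reflexive. In Section 4 we prove that (3) then converges in norm to a solution whenever $T$ is monotone and locally Lipschitz on $\mathcal D$ and a solution exists. The solution set may be unbounded, and $T$ need not be bounded on bounded sets. In Section 5 we prove that, on any other closed convex set, no method based on local queries converges even weakly to a solution of every solvable smooth convex problem. Theorem 5.2 states the resulting equivalence.

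Our function is related to Fukushima's regularized gap function [8] and to Tikhonov regularization. Its regularization parameter is determined by the current point, an idea that appears for anchored dynamics in [22]. In Section 5 we use local oracles in the sense of Nemirovsky and Yudin [18]. The coding of trees in nonreflexive spaces is inspired by the work of Kaufman [12] and Kurka [15] on norm-attaining functionals. Borel classes were used as an obstruction to solving linear ill-posed problems in [24].

Below, $\langle y,x\rangle$ is the value of $y\in X^*$ at $x\in X$. A mapping $T$ is *monotone* if $\langle T(x)-T(u),x-u\rangle\ge0$ for all $x,u$ in its domain. It is *locally Lipschitz* if it is Lipschitz on a relative neighborhood of each point, as every continuously F-differentiable mapping is.

## 2 Descent on the Kanzow–Kleinmichel merit function

This section explains why a new merit function and a new convergence argument are needed. Let $\mathcal H$ be a Hilbert space with a unit vector $e$, and let $\mathbb K=\{\lambda e+v\mid v\perp e,\ \lambda\ge\|v\|\}$. The Jordan product is

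$$(\lambda e+v)\bullet(\lambda' e+v')=(\lambda\lambda'+\langle v,v'\rangle)e+\lambda v'+\lambda'v .$$

With squares and square roots taken for this product, the merit function of [6] is

$$\Psi_t(x,y)=\big\|[(x-y)^2+2t\,x\bullet y]^{1/2}-x-y\big\|^2,\qquad 0<t<2 .$$

**Proposition 2.1** *Let $\mathcal H=\mathbb R^3$, $0<t<2$, and $T(\lambda e+v)=Rv$, where $R$ rotates the plane $e^\perp$ by a right angle. Then $T$ is monotone, and the solution set of $\mathrm{VI}(\mathbb K,T)$ is $\mathbb R_+e$. There is a nonempty open set of starting points from which no sequence of the form (3), with $\Psi=\Psi_t$, $\alpha_k\in[0,1]$ and $f(x_k)$ nonincreasing, has a solution as a cluster point.*

**Proof.** The mapping $T$ is skew, and $T(x)\in\mathbb K$ forces $v=0$. This gives the first two assertions.

The square root is smooth near $e$, with derivative $\frac12I$ at $e$. The expression under the root equals $(x+(t-1)y)^2+t(2-t)y^2$. Hence, as $\varrho:=\|x-e\|+\|y\|\to0$, the vector whose norm defines $\Psi_t$ is $-(2-t)(y-\frac t2y^2)+O(\varrho^3)$. Since $\Psi_t$ is smooth near $(e,0)$, we get

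$$\Psi_t=(2-t)^2\big(\|y\|^2-t\langle y,y^2\rangle\big)+O(\varrho^4),\qquad D_2\Psi_t=(2-t)^2(2y-3ty^2)+O(\varrho^3).$$

Let $x=\lambda e+v$ with $\lambda>0$, and put $r=\|v\|$ and $q=r/\lambda$. We have $(Rv)^2=r^2e$. By homogeneity, as $q\to0$,

$$f(x)=(2-t)^2r^2(1+O(q^2)),\qquad d(x)=(2-t)^2(-2Rv+3t\lambda q^2e)+O(rq^2).$$

So there are $c_1,c_2,q_0>0$ with $c_2q_0^2\le\frac12$ such that the following holds for $q\le q_0$. The value $f(x)/(2-t)^2$ lies between $r^2/2$ and $2r^2$, and a step with $\alpha\in[0,1]$ leads to a point with

$$\lambda_+\ge\lambda(1+c_1\alpha q^2),\qquad r(1-c_2\alpha q^2)\le r_+\le10r .$$

Start with $0<r_0<q_0\lambda_0/20$. If $\lambda_k\ge\lambda_0$ and $r_k\le2r_0$, then $\lambda_{k+1}\ge\lambda_0$ and $r_{k+1}/\lambda_{k+1}\le q_0$. The inequality $f(x_{k+1})\le f(x_0)$ then gives $r_{k+1}\le2r_0$. Thus the estimates apply at every step.

Choose an integer $n\ge2c_2/c_1$. Since $(1-s)(1+2s)\ge1$ for $0\le s\le\frac12$, the sequence $r_k\lambda_k^n$ is nondecreasing. Therefore no cluster point has $r=0$. $\square$

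In infinite dimensions, no choice of $\Psi$ makes small values of $f$ force closeness to the solution set.

**Proposition 2.2** *Let $\dim\mathcal H=\infty$, and let $\Psi$ be any merit function for $\mathbb K$. There are a bounded linear monotone $T$ and a bounded sequence $x_n\in\mathbb K$ such that $\mathrm{VI}(\mathbb K,T)$ is solvable, $f(x_n)\to0$, and each $x_n$ has distance at least $1$ from the solution set.*

**Proof.** Take an orthonormal sequence $e_n\perp e$ and put $x_n=e+e_n$. Since $\Psi(x_n,0)=0$, there are $\delta_n\in(0,1]$ with $\Psi(x_n,\delta_ne_n)<1/n$. Let $T(x)=\sum_n\delta_n\langle x,e_n\rangle e_n$. The solutions are the points of $\mathbb K$ orthogonal to all $e_n$. $\square$

## 3 Construction and smoothness of the merit function

In Sections 3 and 4 we make the following assumption.

**(A)** *$C$ is boundedly weakly compact, and either $\mathcal D=C$, or $X$ is reflexive and $\mathcal D=X$.*

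Under (A), each bounded sequence in $\mathcal D$ has a subsequence converging weakly in $\mathcal D$. The closed linear span $Y$ of $\mathcal D$ is weakly compactly generated. By Troyanski's theorem [23], it has an equivalent locally uniformly convex norm, which we extend to an equivalent norm on $X$. If $X$ is reflexive, this norm can also be chosen F-differentiable away from $0$ [7, Chapter VII]. We fix such a norm. It is strictly convex on $Y$, and

$$u_n,u\in Y,\quad u_n\rightharpoonup u,\quad\|u_n\|\to\|u\|\quad\Longrightarrow\quad u_n\to u. \tag{5}$$

No renorming is needed in a Hilbert space or in $L^p$ with $1<p<\infty$.

Let $p:=0$ if $\mathcal D=C$, and let $p:=\frac12\operatorname{dist}(\cdot,C)^2$ if $\mathcal D=X$. In the second case $p$ is convex, and at each $x$ it is touched from above by the F-differentiable function $\frac12\|\cdot-u\|^2$, where $u$ is a nearest point to $x$ in $C$. Hence $p$ is F-differentiable and, being convex, continuously so. In both cases

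$$p(x)=\tfrac12\operatorname{dist}(x,C)^2\qquad\forall x\in\mathcal D .$$

For $\mu>0$ and $r\ge0$ define

$$\tau(\mu):=\log\log(3+1/\mu),\qquad W(\mu,r):=\int_0^\mu \exp(r\tau(\nu))\,d\nu .$$

The integral is finite because its integrand is a power of a logarithm. The function $\tau$ is positive and decreasing, and $\tau(\mu)\to\infty$ as $\mu\to0$. The function $W$ is continuously differentiable, strictly increasing in each variable, and strictly convex in $r$. Moreover,

$$W(\mu,r)\ge\mu \exp(r\tau(\mu))\ge\mu,\qquad \partial_rW(\mu,r)\ge\tau(\mu)W(\mu,r),\qquad \lim_{\mu\to0}W(\mu,r)=0. \tag{6}$$

Thus, as $\mu\to0$, the weight $W$ vanishes while its logarithmic derivative in $r$ tends to infinity. This will be the source of norm convergence.

For $(x,y)\in X\times X^*$ we set

$$G(\mu,x,y):=\max_{z\in C}\big\{\langle y,x-z\rangle-W(\mu,\|z\|)\big\}+\frac{p(x)}{\mu}, \tag{7}$$

$$\mu(x,y):=\inf\{\mu>0\mid G(\mu,x,y)\le0\},\qquad \Psi(x,y):=\sqrt{1+\mu(x,y)^2}-1. \tag{8}$$

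**Lemma 3.1** *The maximum in (7) is attained at a unique point $z=z(\mu,y)$, which depends norm-continuously on $(\mu,y)$. The function $G$ is continuously F-differentiable, with*

$$\partial_xG=y+\frac{p'(x)}\mu,\qquad \partial_yG=x-z,\qquad -\partial_\mu G=\kappa:=\exp(\|z\|\tau(\mu))+\frac{p(x)}{\mu^2}\ge1 .$$

**Proof.** The function $z\mapsto\langle y,z\rangle+W(\mu,\|z\|)$ is strictly convex and weakly lower semicontinuous on $C$. By (6) it is coercive, locally uniformly in $(\mu,y)$. By (A) it has a unique minimizer $z$.

Let $(\mu_n,y_n)\to(\mu,y)$. The corresponding minimizers $z_n$ are bounded, and they form a minimizing sequence for the limit problem. Every weak subsequential limit is therefore $z$, so $z_n\rightharpoonup z$. Convergence of the values gives $W(\mu,\|z_n\|)\to W(\mu,\|z\|)$. Hence $\|z_n\|\to\|z\|$, and $z_n\to z$ by (5).

Write $G(w)=\max_{z\in C}g(w,z)$ with $w=(\mu,x,y)$. Then $G(w')-G(w)$ lies between $g(w',z(w))-g(w,z(w))$ and $g(w',z(w'))-g(w,z(w'))$. Since $\partial_wg$ is jointly continuous, it follows that $G'(w)=\partial_wg(w,z(w))$. $\square$

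The next lemma will be used again in Section 5.

**Lemma 3.2** *Let $V$ be a Banach space.*

**(a)** *Let $P:(0,\infty)\times V\to\mathbb R$ be of class $C^n$, $n\ge1$, with $\partial_sP\le-1$. Then $\sigma(w):=\inf\{s>0\mid P(s,w)\le0\}$ is finite and continuous. Where $\sigma$ is positive, it is the unique root of $P(\cdot,w)$ and is of class $C^n$.*

**(b)** *Let $h$ be a continuous mapping from $V$ to a Banach space which vanishes on a closed set $Z$ and is $C^1$ off $Z$. If $h'(w)\to0$ whenever $w\notin Z$ tends to a point of $Z$, then $h$ is $C^1$ on $V$ and $h'=0$ on $Z$.*

**Proof.** (a) Finiteness follows from $\partial_sP\le-1$. For $s>0$ we have $\{\sigma<s\}=\{P(s,\cdot)<0\}$ and $\{\sigma>s\}=\{P(s,\cdot)>0\}$, which gives continuity. The rest is the implicit function theorem.

(b) Let $\bar w\in Z$ and $w\notin Z$. Apply the mean value inequality between $w$ and the last point of $Z$ on the segment from $\bar w$ to $w$. This gives $h(w)=o(\|w-\bar w\|)$. $\square$

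**Theorem 3.1** *Under (A), the function $\Psi$ in (8) is a merit function for $C$ on $\mathcal D$, and $\Psi'=0$ wherever $\Psi=0$. At a point with $\mu:=\mu(x,y)>0$, let $z$ and $\kappa$ be as in Lemma 3.1, and let $\gamma:=\mu/(\kappa\sqrt{1+\mu^2})\in(0,1)$. Then*

$$D_1\Psi=\gamma\Big(y+\frac{p'(x)}\mu\Big),\qquad D_2\Psi=\gamma(x-z),\qquad \langle D_1\Psi,D_2\Psi\rangle\ge\gamma^2\mu>0. \tag{9}$$

**Proof.** We have $\mu(x,y)=0$ if and only if

$$\langle y,x-u\rangle+p(x)/s\le W(s,\|u\|)\qquad\forall u\in C,\ s>0 .$$

By (6), this holds exactly when $p(x)=0$ and $\langle y,x-u\rangle\le0$ for all $u\in C$. This proves (2).

By Lemmas 3.1 and 3.2(a), $\Psi$ is continuous, and it is $C^1$ where it is positive. At such points $G=0$, that is,

$$\langle y,x-z\rangle+p(x)/\mu=W(\mu,\|z\|). \tag{10}$$

Implicit differentiation gives the two formulas in (9). Since $p$ is convex and $p(z)=0$, we have $\langle p'(x),x-z\rangle\ge p(x)$. The inequality in (9) now follows from (10) and (6).

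Finally, $\gamma\le\mu\exp(-\|z\|\tau(\mu))$, and so

$$\|D_1\Psi\|\le\mu\|y\|+\|p'(x)\|,\qquad \|D_2\Psi\|\le\mu\big(\|x\|+1/\tau(\mu)\big).$$

At a zero $(\bar x,\bar y)$ of $\Psi$ we have $p(\bar x)=0$, hence $p'(\bar x)=0$. Both bounds therefore tend to $0$ as $(x,y)\to(\bar x,\bar y)$. Lemma 3.2(b) completes the proof. $\square$

For a cone $K$ in a Hilbert space, with projection $P_K$, formula (7) becomes

$$G(\mu,x,y)=\langle x,y\rangle+\max_{r\ge0}\big\{r\|P_K(-y)\|-W(\mu,r)\big\}+p(x)/\mu ,$$

and $z$ is a nonnegative multiple of $P_K(-y)$. In the setting of [6], therefore, evaluating $\Psi$ and its derivative takes two explicit projections followed by a computation with scalars.

## 4 Convergence of the descent method

Throughout this section (A) holds, $\Psi$ is given by (8), and $T:\mathcal D\to X^*$ is monotone and locally Lipschitz. By (9), the point $x+\alpha d(x)$ with $0\le\alpha\le1$ is a convex combination of $x$ and a point of $C$. All trial points thus stay in $\mathcal D$.

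**Lemma 4.1** *Let $\bar x\in\mathcal D$ and $f(\bar x)>0$. There is $\bar\alpha\in(0,1]$ such that (4) holds for all $\alpha\in(0,\bar\alpha]$ and all $x\in\mathcal D$ near $\bar x$.*

**Proof.** Put $x_\alpha=x+\alpha d(x)$. As $(x,\alpha)\to(\bar x,0)$, we have $\|T(x_\alpha)-T(x)\|=O(\alpha)$. Since $\Psi$ is $C^1$,

$$f(x_\alpha)-f(x)=-\alpha\Delta(x)-\langle T(x_\alpha)-T(x),d(x)\rangle+o(\alpha).$$

By monotonicity, $\langle T(x_\alpha)-T(x),d(x)\rangle\ge0$. The result follows because $\Delta$ is continuous and $\Delta(\bar x)>0$. $\square$

**Lemma 4.2** *Let $x\in\mathcal D$ and $u\in C$. Suppose that $\mu:=\mu(x,T(x))>0$, and put $z=z(\mu,T(x))$ and $\eta:=\langle T(u),u-x\rangle-p(x)/\mu$. Then*

**(a)** $\langle T(u),x-u\rangle+p(x)/\mu\le W(\mu,\|u\|)$;

**(b)** $\displaystyle\|z\|\le\|u\|+\frac1{\tau(\mu)}\Big(1+\frac{\max\{\eta,0\}}{W(\mu,\|z\|)}\Big)$;

**(c)** *if $u$ solves $\mathrm{VI}(C,T)$, then* $\displaystyle\|z\|\le\|u\|+\frac{1+\frac12\|T(u)\|^2}{\tau(\mu)}$.

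**Proof.** Let $y=T(x)$. Monotonicity gives $\langle y,x-u\rangle\ge\langle T(u),x-u\rangle$. Together with $G(\mu,x,y)=0$, this proves (a).

(b) Compare $z$ in (7) with $z+s(u-z)$, $0<s<1$, whose norm is at most $\|z\|+s(\|u\|-\|z\|)$. Letting $s\to0$ and using (10), we obtain

$$\begin{aligned}\partial_rW(\mu,\|z\|)\,(\|z\|-\|u\|)&\le\langle y,u-z\rangle\\&=W(\mu,\|z\|)-p(x)/\mu-\langle y,x-u\rangle\\&\le W(\mu,\|z\|)+\eta .\end{aligned}$$

Now apply the second inequality in (6).

(c) Let $\delta=\operatorname{dist}(x,C)$. Since $u$ is a solution, $\langle T(u),u-x\rangle\le\langle T(u),v-x\rangle$ for every $v\in C$. Hence

$$\eta\le\|T(u)\|\delta-\delta^2/(2\mu)\le\tfrac12\mu\|T(u)\|^2 .$$

The claim follows from (b) and $W\ge\mu$. $\square$

**Theorem 4.1** *Assume (A), let $\Psi$ be given by (8), and let $T:\mathcal D\to X^*$ be monotone and locally Lipschitz. For every $x_0\in\mathcal D$, the method (3)–(4) is well defined and $f(x_k)\to0$. Moreover,*

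**(a)** *if $\mathrm{VI}(C,T)$ has a solution, then $x_k$ converges in norm to a solution;*

**(b)** *if it has none, then $\|x_k\|\to\infty$.*

**Proof.** The line search terminates by Lemma 4.1. If some $f(x_k)$ is zero, then $x_k$ is a solution and the sequence is constant from there on. We may therefore assume that all $\mu_k:=\mu(x_k,T(x_k))$ are positive. They decrease by (4). Let $z_k$ and $\gamma_k$ be the corresponding quantities of Theorem 3.1. Then

$$x_{k+1}=(1-\beta_k)x_k+\beta_kz_k,\qquad \beta_k:=\alpha_k\gamma_k\in(0,1). \tag{11}$$

*Step 1: $\mu_k\to0$.* Suppose that $\mu_k\to\bar\mu>0$. Fix $u\in C$, and choose $r_0$ with $2\|T(u)\|\le\tau(\mu_0)W(\bar\mu,r_0)$. By Lemma 4.2(b), for each $k$ either $\|z_k\|\le r_0$ or

$$\|z_k\|\le\|u\|+1/\tau(\mu_0)+\tfrac12\|u-x_k\| .$$

Thus $\|z_k\|\le c+\frac12\|x_k\|$ for a constant $c$, and (11) gives $\|x_{k+1}\|\le\max\{\|x_k\|,2c\}$. The sequences $x_k$, $z_k$ and $p(x_k)$ are therefore bounded. Consequently $\gamma_k$ and $\Delta(x_k)\ge\gamma_k^2\bar\mu$ are bounded away from zero.

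Summing (4) now gives $\sum_k\alpha_k<\infty$. By (11), $x_k$ converges in norm to some $\bar x\in\mathcal D$, and $f(\bar x)>0$ by continuity. Lemma 4.1 then yields $\alpha_k\ge\bar\alpha/2$ for all large $k$, a contradiction.

*Step 2: every weak subsequential limit $\bar x$ is a solution.* The subsequence in question is bounded. Along it, Lemma 4.2(a) gives $p(x_k)=O(\mu_k)\to0$. By weak lower semicontinuity $p(\bar x)=0$, and so $\bar x\in C$. The same lemma and (6) give

$$\langle T(u),\bar x-u\rangle\le0\qquad\forall u\in C. \tag{12}$$

This is Minty's form of (1). Indeed, taking $u=\bar x+s(v-\bar x)$ with $v\in C$ and letting $s\to0$ shows that $\bar x$ is a solution. Conversely, every solution satisfies (12) by monotonicity, so the solution set is convex. Since bounded sequences in $\mathcal D$ have weakly convergent subsequences, part (b) follows.

*Step 3: norm convergence.* Suppose that a solution exists. Since $\tau(\mu_k)\to\infty$, Lemma 4.2(c) gives

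$$\limsup_k\|z_k\|\le\|u\|\qquad\text{for every solution }u. \tag{13}$$

In particular $z_k$ is bounded, and so is $x_k$ by (11). If $\sum_k\beta_k<\infty$, then $x_k$ is a Cauchy sequence, and its limit is a solution by Step 2.

Suppose instead that $\sum_k\beta_k=\infty$. Let $u$ be a solution and $b>\|u\|$. By (11) and (13),

$$\|x_{k+1}\|-b\le(1-\beta_k)(\|x_k\|-b)$$

for all large $k$. Hence $\limsup_k\|x_k\|\le\|u\|$ for every solution $u$. By Step 2, every weak subsequential limit is then a solution of least norm. There is only one such solution $\bar x$, because the solution set is convex and the norm is strictly convex on $Y$. Thus $x_k\rightharpoonup\bar x$ and $\|x_k\|\to\|\bar x\|$, and (5) gives $x_k\to\bar x$. $\square$

## 5 Necessity of weak compactness

We now show that the compactness assumption cannot be removed by any other method based on local information. Let $\mathcal F$ be the class of convex $C^\infty$ functions $F:X\to\mathbb R$ whose derivatives of each positive order are bounded. For $F\in\mathcal F$, the mapping $F'$ is monotone and globally Lipschitz, and the solutions of $\mathrm{VI}(C,F')$ are the minimizers of $F$ on $C$.

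A *local method* assigns to each $F\in\mathcal F$ query points $q_k(F)\in X$ and iterates $x_k(F)\in X$, for $k\ge0$. The only requirement is that

$$q_k(\tilde F)=q_k(F)\quad\text{and}\quad x_k(\tilde F)=x_k(F)$$

whenever $\tilde F\in\mathcal F$ agrees with $F$ near $q_0(F),\dots,q_{k-1}(F)$. Such a method may use all derivatives at the query points, unlimited memory, and complete knowledge of $X$ and $C$.

A *randomized local method* is a family of local methods indexed by the points $\omega$ of a probability space. We require $\langle y,q_k(\omega,F)\rangle$ and $\langle y,x_k(\omega,F)\rangle$ to be measurable in $\omega$ for all $k$, $F$ and $y\in X^*$. Deterministic methods are a special case.

The first lemma turns countably many affine constraints into a function that reveals only finitely many of them at each infeasible point. It adapts the standard construction of a smooth norm on $c_0$ [7, Chapter V].

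**Lemma 5.1** *Let $\ell_1,\ell_2,\dots$ be affine functions on $X$ with $|\ell_j(x)|\le2^{-j}(1+\|x\|)$. There are nonnegative functions $F_I\in\mathcal F$, for $I\subseteq\mathbb N$, with the following properties.*

**(a)** *$F_I(x)=0$ if and only if $\ell_j(x)\le0$ for all $j\in I$.*

**(b)** *If $F_I(\bar x)>0$, there is $J$ such that $F_{I'}=F_I$ near $\bar x$ whenever $I'\cap[1,J]=I\cap[1,J]$.*

**Proof.** Choose a convex $C^\infty$ function $\theta$ with $\theta=0$ on $(-\infty,1]$ and $\theta'=1$ on $[2,\infty)$. For $s>0$ put

$$P_I(s,x):=\sum_{j\in I}2^{-j}s\,\theta(\ell_j(x)/s)-s .$$

The sum is locally finite, so $P_I$ is $C^\infty$. It is jointly convex, because each summand is a perspective function. Also $\partial_sP_I\le-1$, since $\theta(u)-u\theta'(u)\le0$.

Let $\sigma_I$ be the function given by Lemma 3.2(a). It is convex, since $\{P_I\le0\}$ is convex. As $s\to0$ we have $s\theta(v/s)\to\max\{v,0\}$. Hence $\sigma_I(x)=0$ exactly when $\ell_j(x)\le0$ for all $j\in I$.

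The functions $\theta'(u)$ and $\theta(u)-u\theta'(u)$ are bounded, and $\theta''$ has compact support. Therefore $\|P_I^{(n)}(s,x)\|\le c_ns^{1-n}$ for $n\ge1$. Differentiating the identity $P_I(\sigma_I(x),x)=0$ repeatedly, we find by induction that $\|\sigma_I^{(n)}\|\le c_n'\sigma_I^{1-n}$ on $\{\sigma_I>0\}$.

Let $\chi(s)=s\exp(-1/s)$, with $\chi(0)=0$. This function is increasing and convex on $[0,\infty)$. Put $F_I:=\chi\circ\sigma_I$. Then $F_I$ is convex and satisfies (a). On $\{\sigma_I>0\}$,

$$\|F_I^{(n)}\|\le c_n''\sum_{i=1}^n|\chi^{(i)}(\sigma_I)|\,\sigma_I^{\,i-n}.$$

The right side is bounded and tends to $0$ with $\sigma_I$. Repeated use of Lemma 3.2(b) shows that $F_I\in\mathcal F$.

For (b), take a bounded neighborhood $U$ of $\bar x$ on which $\sigma_I\ge\epsilon>0$. Choose $J$ so that $|\ell_j|\le\epsilon$ on $U$ for $j>J$. For $x\in U$, the terms with $j>J$ vanish at $s=\sigma_I(x)$. Thus $P_{I'}(\sigma_I(x),x)=0$, and $\sigma_{I'}=\sigma_I$ on $U$. $\square$

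Let $\mathcal S=\{s_1,s_2,\dots\}$ be the set of finite sequences of positive integers, including the empty sequence. We write $|s|$ for the length of $s$, and $si$ for $s$ followed by $i$. Identify the subsets of $\mathcal S$ with the points of the compact metrizable space $\Xi=\{0,1\}^{\mathcal S}$. A *tree* is a subset closed under taking initial segments. A *branch* of a tree is an infinite sequence all of whose initial segments belong to it.

The next fact is known (see [13, Section 35]), and we include its short proof.

**Lemma 5.2** *If a Borel set $B\subseteq\Xi$ contains no tree without branches, then it omits some tree with exactly one branch.*

**Proof.** Suppose not, and let $A\subseteq\mathbb N^{\mathbb N}$ be Borel. Then $A$ is the image of a closed subset of $\mathbb N^{\mathbb N}$ under a continuous injection $h$ [13, Theorem 13.7]. The set $\Gamma$ of pairs $(h(b),b)$ is closed. For $a\in\mathbb N^{\mathbb N}$, let $\xi(a)$ be the tree of all $s$ such that $((a_1,\dots,a_{|s|}),s)$ extends to an element of $\Gamma$.

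The map $a\mapsto\xi(a)$ is continuous. The tree $\xi(a)$ has one branch if $a\in A$, and none otherwise. So $A$ is a continuous preimage of $B$. All Borel subsets of $\mathbb N^{\mathbb N}$ then lie in one fixed Borel class, which is false [13, Theorem 22.4]. $\square$

Call $m\in\mathbb R_+^{\mathcal S}$ a *flow in $\xi\subseteq\mathcal S$* if

$$m_\emptyset=1,\qquad m_s=\sum_im_{si}\ \ \text{for all }s,\qquad m_s=0\ \ \text{for }s\notin\xi .$$

This is a Borel condition on $(m,\xi)$. For a flow in a tree, each $s$ with $m_s>0$ has a successor with positive value, and so lies on a branch. Hence a tree without branches has no flow. A tree with exactly one branch has exactly one flow, namely the indicator of that branch.

**Lemma 5.3** *Suppose that $C_r:=\{x\in C\mid\|x\|\le r\}$ is not weakly compact. There are continuous affine functions $m_s$ on $X$, for $s\in\mathcal S$, and nonnegative functions $F_\xi\in\mathcal F$, for $\xi\in\Xi$, such that:*

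**(a)** *if $F_\xi(x)=0$, then $m(x):=(m_s(x))_s$ is a flow in $\xi$;*

**(b)** *if $\xi$ is a tree with exactly one branch, then $F_\xi$ has a zero in $C_r$, which is its only zero when $X$ is separable;*

**(c)** *if $F_\xi(x)>0$ and $\xi^n\to\xi$ in $\Xi$, then $F_{\xi^n}=F_\xi$ near $x$ for all large $n$.*

**Proof.** A bounded set that stays away from $0$ and is not relatively weakly compact contains a basic sequence [1, Theorem 1.5.6]. So there are $u_n\in C_r$ such that $(u_n,1)$ is a Schauder basis of a closed subspace $Z\subseteq X\times\mathbb R$.

On $Z$, let $\varphi_n$ send $\sum_jc_j(u_j,1)$ to $\sum_{j\ge n}c_j$. This is the last coordinate of a tail of the expansion, so the $\varphi_n$ are uniformly bounded. Extend them to uniformly bounded functionals on $X\times\mathbb R$, with $\varphi_1$ the last coordinate. Let $\varphi_\infty$ be a weak\* cluster point of this sequence. It vanishes on $Z$. Put

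$$g_n(x):=\varphi_n(x,1)\quad(1\le n\le\infty),\qquad m_{s_n}:=2^{|s_n|+1}(g_n-g_{n+1}).$$

Consider the following countable family of affine constraints on $x$:

$$g_\infty\le0,\qquad m_\emptyset\le1,\qquad m_s\ge0,\qquad \sum_{i=1}^nm_{si}\le m_s\qquad(s\in\mathcal S,\ n\in\mathbb N), \tag{14}$$

$$m_s\le0\qquad(s\notin\xi). \tag{15}$$

If $X$ is separable, add to (14) countably many affine inequalities that define the closed affine subspace $\{x\mid(x,1)\in Z\}$. List all the constraints that occur for $\xi=\emptyset$ as $\ell_j\le0$, scaled as in Lemma 5.1. Let $I(\xi)$ index those that occur for $\xi$, and put $F_\xi:=F_{I(\xi)}$. Then (c) follows from Lemma 5.1(b).

(a) Let $x$ satisfy (14) and (15). The sequence $g_n(x)$ is bounded and nonincreasing, so it converges to its cluster point $g_\infty(x)$. With $M_j:=\sum_{|s|=j}m_s(x)$, we obtain

$$\sum_{j\ge0}2^{-j-1}M_j=g_1(x)-g_\infty(x)\ge1 .$$

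On the other hand, (14) gives $1\ge M_0\ge M_1\ge\cdots$. So every $M_j$ equals $1$. This forces equality in each inequality $\sum_im_{si}(x)\le m_s(x)$, and $m(x)$ is a flow in $\xi$.

(b) Let $s_{n_j}$ be the initial segment of length $j$ of the branch, and put $x^*=\sum_{j\ge0}2^{-j-1}u_{n_j}\in C_r$. Then $(x^*,1)\in Z$, and $m(x^*)$ is the indicator of the branch. All the constraints hold, so $F_\xi(x^*)=0$. If $X$ is separable, any zero $x$ has $(x,1)\in Z$. By (a), it has the same basis coefficients as $(x^*,1)$, so $x=x^*$. $\square$

**Theorem 5.1** *Suppose that $C$ is not boundedly weakly compact. There is $r>0$ such that, for every randomized local method, some $F\in\mathcal F$ has the following properties.*

**(a)** *The solution set $S$ of $\mathrm{VI}(C,F')$ contains a point of norm at most $r$. If $X$ is separable, $S$ is a single point.*

**(b)** *Almost surely, the iterates $x_k(\omega,F)$ do not converge weakly to a point of $S$, and their distance from $S$ does not tend to zero.*

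**Proof.** Take $r$, $m$ and $F_\xi$ as in Lemma 5.3. Put $\xi^n:=\xi\cap\{s_1,\dots,s_n\}$, and define elements of $\mathbb R^{\mathcal S}$ by

$$Q_k(\omega,\xi):=\lim_n m(q_k(\omega,F_{\xi^n})),\qquad R_k(\omega,\xi):=\lim_n m(x_k(\omega,F_{\xi^n})).$$

The limits are taken coordinatewise, and a coordinate is set to $0$ if it has no finite limit. For fixed $n$, the set $\xi^n$ takes finitely many values, each on a clopen subset of $\Xi$. Hence $Q_k$ and $R_k$ are jointly measurable.

Let $\mathcal E$ be the measurable set of pairs $(\omega,\xi)$ for which either some $Q_k$ is a flow in $\xi$, or $R_k$ converges coordinatewise to a flow in $\xi$. By Fubini's theorem,

$$B:=\{\xi\mid\mathbb P\{\omega\mid(\omega,\xi)\in\mathcal E\}>0\}$$

is Borel. It contains no tree without branches. By Lemma 5.2, there is a tree $\xi\notin B$ with exactly one branch.

Put $F=F_\xi$. Lemma 5.3(b) gives (a), and shows that $S$ consists of the zeros of $F$ in $C$. By Lemma 5.3(a), the mapping $m$ is constant on $S$ and equals the unique flow $m^*$ in $\xi$.

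For almost every $\omega$ we have $(\omega,\xi)\notin\mathcal E$. Fix such an $\omega$, and write $q_k$ and $x_k$ for the points generated on $F$. Suppose that $F$ is positive at $q_0,\dots,q_{k-1}$, which is vacuous for $k=0$. By Lemma 5.3(c), $F_{\xi^n}$ agrees with $F$ near these points for all large $n$. Locality then gives

$$Q_k(\omega,\xi)=m(q_k),\qquad R_k(\omega,\xi)=m(x_k). \tag{16}$$

Since $Q_k$ is not a flow in $\xi$, Lemma 5.3(a) shows that $F(q_k)>0$ as well. By induction, (16) holds for all $k$.

It follows that $m_s(x_k)\not\to m_s^*$ for some $s$. The function $m_s$ is continuous and affine, and it equals $m_s^*$ on $S$. This proves (b). $\square$

Combining Theorems 4.1 and 5.1 gives the main result.

**Theorem 5.2** *For a nonempty closed convex subset $C$ of a real Banach space $X$, the following statements are equivalent.*

**(a)** *$C$ is boundedly weakly compact.*

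**(b)** *There is a merit function for $C$ on $C$ with the following property. For every locally Lipschitz monotone $T:C\to X^*$ such that $\mathrm{VI}(C,T)$ is solvable, and every $x_0\in C$, the method (3)–(4) is well defined and converges in norm to a solution.*

**(c)** *There is a randomized local method with the following property. For every $F\in\mathcal F$ such that $\mathrm{VI}(C,F')$ is solvable, the iterates converge weakly to a solution for a non-null set of $\omega$.*

**Proof.** Theorems 3.1 and 4.1 give (a) $\Rightarrow$ (b). For (b) $\Rightarrow$ (c), run (3)–(4) with $T=F'$ from a fixed $x_0$. Take as query points the successive points at which $T$ is evaluated, and as iterate the latest accepted point. This is a deterministic local method. Theorem 5.1 gives (c) $\Rightarrow$ (a). $\square$

**Corollary 5.1** *Let $K$ be a closed convex cone with $K-K=X$. Then statements (b) and (c) of Theorem 5.2 hold for $K$ if and only if $X$ is reflexive. In that case Theorem 4.1 also applies with $\mathcal D=X$. In particular, these statements hold for $\mathbb K_E$ exactly when $E$ is reflexive, and they fail for the nonnegative cones of $\ell^1$, $L^1[0,1]$ and $C[0,1]$.*

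**Proof.** In a reflexive space every closed convex set is boundedly weakly compact. Conversely, suppose that the sets $K_n=\{x\in K\mid\|x\|\le n\}$ are weakly compact. Then $X$ is the union of the weakly compact sets $K_n-K_n$. By Baire's theorem one of them contains a ball, so $X$ is reflexive. Each of the listed cones satisfies $K-K=X$. $\square$

## 6 Conclusions

For locally Lipschitz monotone mappings, descent on one fixed smooth merit function solves every solvable problem over a boundedly weakly compact convex set, with convergence in norm. This covers the Hilbert second-order cone of [6], where the same direction computed from the Kanzow–Kleinmichel function can fail. On every other closed convex set, no local method solves all solvable smooth convex problems, even in the weak topology.

The convergence theorem is qualitative. It gives no rate, and it assumes that the convex subproblem in (7) and the scalar equation in (8) are solved exactly. Inexact evaluation, rates for $f(x_k)$ under uniform hypotheses, and mappings that are only continuous remain to be studied.

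## References

[1] F. Albiac and N. J. Kalton, *Topics in Banach Space Theory*, Springer, New York, 2006.

[2] J. Y. Bello Cruz and A. N. Iusem, *A strongly convergent direct method for monotone variational inequalities in Hilbert spaces*, Numerical Functional Analysis and Optimization, vol. 30, pp. 23–36, 2009.

[3] F. E. Browder, *Existence and approximation of solutions of nonlinear variational inequalities*, Proceedings of the National Academy of Sciences USA, vol. 56, pp. 1080–1086, 1966.

[4] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Mathematical Journal, vol. 29, pp. 341–346, 1962.

[5] J.-S. Chen and P. Tseng, *An unconstrained smooth minimization reformulation of the second-order cone complementarity problem*, Mathematical Programming, vol. 104, pp. 293–327, 2005.

[6] Y. Chiang, S. Pan and J.-S. Chen, *A merit function method for infinite-dimensional SOCCPs*, Journal of Mathematical Analysis and Applications, vol. 383, pp. 159–178, 2011.

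[7] R. Deville, G. Godefroy and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

[8] M. Fukushima, *Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems*, Mathematical Programming, vol. 53, pp. 99–110, 1992.

[9] C. Geiger and C. Kanzow, *On the resolution of monotone complementarity problems*, Computational Optimization and Applications, vol. 5, pp. 155–173, 1996.

[10] A. N. Iusem and M. Nasri, *Korpelevich's method for variational inequality problems in Banach spaces*, Journal of Global Optimization, vol. 50, pp. 59–76, 2011.

[11] C. Kanzow and H. Kleinmichel, *A new class of semismooth Newton-type methods for nonlinear complementarity problems*, Computational Optimization and Applications, vol. 11, pp. 227–251, 1998.

[12] R. Kaufman, *Topics on analytic sets*, Fundamenta Mathematicae, vol. 139, pp. 215–229, 1991.

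[13] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[14] I. V. Konnov, S. Kum and G. M. Lee, *On convergence of descent methods for variational inequalities in a Hilbert space*, Mathematical Methods of Operations Research, vol. 55, pp. 371–382, 2002.

[15] O. Kurka, *Structure of the set of norm-attaining functionals on strictly convex spaces*, Canadian Mathematical Bulletin, vol. 54, pp. 302–310, 2011.

[16] Z.-Q. Luo and P. Tseng, *A new class of merit functions for the nonlinear complementarity problem*, in Complementarity and Variational Problems: State of the Art, SIAM, Philadelphia, pp. 204–225, 1997.

[17] X.-H. Miao and J.-S. Chen, *On the Lorentz cone complementarity problems in infinite-dimensional real Hilbert space*, Numerical Functional Analysis and Optimization, vol. 32, pp. 507–523, 2011.

[18] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

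[19] S. Reich and S. Sabach, *Two strong convergence theorems for a proximal method in reflexive Banach spaces*, Numerical Functional Analysis and Optimization, vol. 31, pp. 22–44, 2010.

[20] M. V. Solodov and B. F. Svaiter, *Forcing strong convergence of proximal point iterations in a Hilbert space*, Mathematical Programming, vol. 87, pp. 189–202, 2000.

[21] M. V. Solodov and P. Tseng, *Some methods based on the D-gap function for solving monotone variational inequalities*, Computational Optimization and Applications, vol. 17, pp. 255–277, 2000.

[22] J. J. Suh, J. Park and E. K. Ryu, *Continuous-time analysis of anchor acceleration*, Advances in Neural Information Processing Systems, vol. 36, 2023.

[23] S. L. Troyanski, *On locally uniformly convex and differentiable norms in certain non-separable Banach spaces*, Studia Mathematica, vol. 37, pp. 173–180, 1971.

[24] V. A. Vinokurov, Yu. I. Petunin and A. N. Plichko, *Measurability and regularizability of mappings inverse to continuous linear operators*, Mathematical Notes, vol. 26, pp. 781–785, 1979.

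[25] D. L. Zhu and P. Marcotte, *Modified descent methods for solving the monotone variational inequality problem*, Operations Research Letters, vol. 14, pp. 111–120, 1993.
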